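# A CUBE-ROOT LAW FOR A VISCOSITY ITERATIVE ALGORITHM WITH AN OPERATOR WEIGHT IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity algorithm of Cheraghi, Azhini and Sahebi for a solvable system of equilibrium problems contains an operator weight $\beta_nB$, but their hypotheses force $B$ to be scalar. We ask how large $\beta_n$ may be when it is not. For fixed resolvent steps, the trivial semigroup and $\epsilon_n=o(\alpha_n)$, we prove convergence in $\mathbb R^2$ if $\sum\beta_n^3<\infty$ or $\limsup n\beta_n^3<18\pi^3\nu/\Delta^3$. Here $\Delta$ is the eigenvalue gap of $B$, and the equilibrium step is $1/(1+\nu)$-averaged. The constant is optimal when the viscosity parameters satisfy $\alpha_n=o(n^{-2/3})$, and both criteria fail in $\mathbb R^3$. The proof also shows that in the plane, with steps bounded away from zero, the proximal point algorithm tolerates relative errors $\delta_n$ with $\sum\delta_n^3<\infty$ or $\limsup n\delta_n^3<9/4$. The constant $9/4$ is optimal.

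*2020 Mathematics Subject Classification.* Primary: 47H09, 47J25; Secondary: 47H05.

*Key words and phrases.* Generalized equilibrium problem, viscosity algorithm, operator weight, proximal point algorithm, relative error.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $F:C\times C\to\mathbb R$ and $\psi:H\to H$, the generalized equilibrium problem has the solution set

$$\mathrm{GEP}(F,\psi)=\{x\in C:\ F(x,y)+\langle\psi x,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Every bifunction below is subject to the usual requirements:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Moudafi's viscosity method [8] uses a contraction $f$ to select a fixed point of a nonexpansive mapping $T$. Marino and Xu [7] added a strongly positive operator $A$:

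$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n.$$

Cianciaruso, Marino and Muglia [3] adapted this scheme to equilibrium problems and nonexpansive semigroups. Cheraghi, Azhini and Sahebi [2] then proposed

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)\frac1{s_n}\int_0^{s_n}T(s)W_nx_n\,ds,\tag{1.1}$$

where $W_n$ is the mean of $k$ equilibrium steps and $\beta_n\to0$. They require $B$ to be self-adjoint with $\langle Bx,x\rangle\ge\bar\beta\|x\|^2$ and $\|B\|=\bar\beta$, which forces $B=\bar\beta I$. So we ask: *in the first dimension where $B$ can be nonscalar, what size of $\beta_n$ guarantees convergence?* We answer this for fixed resolvent steps, $T(s)=I$ and $\epsilon_n=o(\alpha_n)$.

The weight perturbs a step by $\beta_nB$ times the residual. The closest earlier work therefore concerns Rockafellar's relative error criterion for a maximal monotone operator $M$:

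$$\|x_{n+1}-(I+c_nM)^{-1}x_n\|\le\delta_n\|x_{n+1}-x_n\|.\tag{1.2}$$

Rockafellar [9] assumed $\sum\delta_n<\infty$. Han and He [6] obtained convergence under $\sum\delta_n^2<\infty$ for the form

$$x_n+\hat e_n\in x_{n+1}+c_nMx_{n+1},\qquad\|\hat e_n\|\le\delta_n\|x_{n+1}-x_n\|,\tag{1.3}$$

which implies (1.2). Tian and Wang [11] treated square summable relative errors in an anchored method. Solodov and Svaiter [10] showed by a planar example that a constant tolerance can fail unless a correction step is added. Variable metric theorems such as those of [5] restrict the variation of the weights, which we leave free.

In this paper we show that in the plane the critical size is $n^{-1/3}$, rather than the $n^{-1/2}$ suggested by square summability, and we find the exact constants. To our knowledge this improvement in the plane is new, also for (1.2) and (1.3).

The mechanism is as follows. An orbit can escape only if the operator is asymptotically a rotation. Its frequency must decrease along the orbit, and monotonicity permits this only at the cost of extra damping. The perturbation must then pay for three things: outward motion, this extra damping, and the ordinary damping of an averaged mapping. The arithmetic-geometric mean inequality for these three terms produces the cube.

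## 2. Preliminaries

**Definition 2.1.** A mapping $\psi:H\to H$ is *$\mu$-inverse strongly monotone* if $\langle\psi x-\psi y,x-y\rangle\ge\mu\|\psi x-\psi y\|^2$. For $\nu>0$, we call $W:H\to H$ *$\nu$-firm* if

$$\|Wx-Wy\|^2\le\|x-y\|^2-\nu\|(I-W)x-(I-W)y\|^2 .$$

Equivalently, $W$ is $1/(1+\nu)$-averaged, or $I-W$ is $\mu$-inverse strongly monotone with $\mu=(1+\nu)/2$. We keep this relation between $\mu$ and $\nu$ throughout.

We use the following standard facts [1]. The $1$-firm mappings on $H$ are exactly the resolvents $(I+M)^{-1}$ of maximal monotone operators. For such $M$, the set $M^{-1}0$ is closed and convex, and $\|x-(I+cM)^{-1}x\|$ is nondecreasing in $c>0$. A continuous monotone mapping on $H$ is maximal monotone.

**Lemma 2.2** ([4]). *If $F$ satisfies* (A1)–(A4), *$r>0$ and $x\in H$, there is a unique $z=T_r^Fx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is $1$-firm.*

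**Lemma 2.3.** *For $1\le l\le k$, let $F_l$ satisfy* (A1)–(A4), *let $\psi_l$ be $\bar\alpha_l$-inverse strongly monotone, and let $0<r_l<2\bar\alpha_l$. Suppose $\Gamma=\bigcap_l\mathrm{GEP}(F_l,\psi_l)\ne\emptyset$. Then*

$$W=\frac1k\sum_{l=1}^kW_l,\qquad W_l=T^{F_l}_{r_l}(I-r_l\psi_l),$$

*is $\nu$-firm with $\nu=\min_l(1-r_l/(2\bar\alpha_l))$, and $\mathrm{Fix}(W)=\Gamma$.*

**Proof.** The mapping $I-r_l\psi_l$ is $t$-firm with $t=2\bar\alpha_l/r_l-1$. Since $\|x\|^2+t\|y\|^2\ge\frac t{1+t}\|x+y\|^2$, each $W_l$ is $\nu$-firm. So is $W$, by convexity of the squared norm. By definition $\mathrm{Fix}(W_l)=\mathrm{GEP}(F_l,\psi_l)$. If $Wx=x$ and $p\in\Gamma$, then $\|x-p\|^2\le\|x-p\|^2-\frac\nu k\sum_l\|x-W_lx\|^2$, so $x\in\Gamma$. □

From now on $H=\mathbb R^2=\mathbb C$, with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$, unless we say otherwise.

**Lemma 2.4.** *Let $M$ be monotone, $y'=e^{s+i\theta}y\neq0$, $(\kappa+iw)y\in My$ and $(\kappa'+iw')y'\in My'$. Then*

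$$(w-w')\sin\theta\le\kappa(e^{-s}-\cos\theta)+\kappa'(e^s-\cos\theta).\tag{2.1}$$

**Proof.** Expand $\langle(\kappa+iw)y-(\kappa'+iw')y',y-y'\rangle\ge0$ and divide by $|y||y'|$. □

**Lemma 2.5.** *Let $\kappa,w:\mathbb R\to\mathbb R$ be continuous, piecewise $C^1$ with finitely many pieces, and constant near $-\infty$. Suppose that $\kappa\ge0$, $\kappa+\dot\kappa\ge0$ and $\dot w^2\le4\kappa(\kappa+\dot\kappa)$. Then $My=(\kappa+iw)(\log|y|)\,y$, with $M0=0$, is maximal monotone.*

**Proof.** The mapping is continuous. Off finitely many circles, the symmetric part of its derivative in the polar frame is $\begin{pmatrix}\kappa+\dot\kappa&\dot w/2\\ \dot w/2&\kappa\end{pmatrix}$, which is positive semidefinite. Integrate along segments. □

## 3. Viscosity iterative algorithm

Let $W$ and $\Gamma$ be as in Lemma 2.3, and let $\nu>0$ be any number for which $W$ is $\nu$-firm. Let $f:H\to H$ be an $\alpha$-contraction. Let $A,B$ be symmetric and positive definite, with $\langle Ax,x\rangle\ge\bar\gamma|x|^2$, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$. We assume that $B$ is nonscalar and write $\Delta>0$ for the difference of its eigenvalues.

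**Algorithm 3.1.** *Choose $x_1\in H$ and put*

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)Wx_n,\tag{3.1}$$

*where $\alpha_n\in(0,1)$ and $\beta_n,\epsilon_n\in[0,1)$ satisfy*

(C1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(C2) $\beta_n\to0$ *and* $\epsilon_n/\alpha_n\to0$.

The weaker requirement $\epsilon_n\le\alpha_n$ of [2] would not determine the limit, because taking $\epsilon_n=\alpha_n$ amounts to replacing $A$ by $A+I$.

To treat (3.1) and (1.2) together, we consider the scheme

$$\begin{cases}y_n=(I+c_nM)^{-1}x_n,\qquad g_n=(x_n-y_n)/\mu,\\ x_{n+1}=x_n-g_n+e_n+\alpha_nv_n,\qquad|e_n|\le\delta_n|g_n|,\end{cases}\tag{3.2}$$

under these standing assumptions:

(S1) $M$ is maximal monotone, $Z=M^{-1}0\neq\emptyset$, $\inf c_n>0$, $\delta_n\to0$ and $0\le\alpha_n\to0$;

(S2) $|v_n+Vx_n|\le O(|g_n|)+o(1)(1+|x_n|)$ for a Lipschitz, strongly monotone $V:H\to H$.

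Algorithm 3.1 has this form. Define $M$ by $(I+M)^{-1}=I-\mu(I-W)$ and take $c_n=1$. Then $Z=\Gamma$, $g_n=x_n-Wx_n$, and

$$e_n=\beta_nBg_n,\quad\delta_n=\|B\|\beta_n,\quad V=A-\gamma f,\quad v_n=-Vx_n+Ag_n-\frac{\epsilon_n}{\alpha_n}Wx_n.$$

The form (3.2) is preserved by isometric changes of coordinates, and we always place the origin in $Z$. If $\alpha_n\equiv0$, we take $V=I$ and $v_n=-x_n$ in the chosen coordinates.

For $p\in Z$ we have $\langle g_n,y_n-p\rangle\ge0$. Hence $|g_n|\le2|x_n-p|$ and $|x_n-g_n-p|^2\le|x_n-p|^2-\nu|g_n|^2$. Thus, uniformly in $p\in Z$,

$$|x_{n+1}-p|\le\big(|x_n-p|^2-\nu|g_n|^2\big)^{1/2}+o(1)(1+|x_n|).\tag{3.3}$$

Given $a,K>0$, call an index $n$ *regular* if $x_n\ne0$,

$$|v_n|\le K|x_n|,\qquad\langle v_n,x_n\rangle\le-2a|x_n|^2+K|g_n||x_n|,\tag{3.4}$$

and $\eta_n:=|g_n|/|x_n|+\delta_n+\alpha_n\le\eta_0$. Here $\eta_0$ is a sufficiently small constant depending only on $\nu,a,K$. For regular $n$ put

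$$z_n=\frac{g_n}{y_n}=h_n+i\omega_n,\qquad\kappa_n+iw_n=\frac{\mu z_n}{c_n},\qquad p_n=h_n+\omega_n^2+\alpha_n+\delta_n|z_n|.$$

Then $h_n\ge0$, $|z_n|\le2\eta_n\le1$ and $(\kappa_n+iw_n)y_n\in My_n$. Along an interval of regular indices we write

$$\log x_n=u_n+i\phi_n,\qquad\log y_n=\tilde u_n+i\tilde\phi_n,$$

using the principal logarithms of $x_{n+1}/x_n$ and $x_n/y_n$ to continue the arguments.

**Lemma 3.2.** *At a regular index,*

$$\log\frac{x_{n+1}}{x_n}=-z_n+\frac\nu2z_n^2+\frac{e_n}{y_n}+\alpha_n\frac{v_n}{x_n}+O\big(\eta_n(|z_n|^2+\alpha_n)\big),\tag{3.5}$$

$$u_{n+1}-u_n+(1-L\eta_n)\Big(h_n+\frac\nu2\omega_n^2+2a\alpha_n\Big)\le\operatorname{Re}\frac{e_n}{y_n}\le\delta_n|z_n|,\tag{3.6}$$

$$\log\frac{x_{n+1}}{x_n}=-i\omega_n+O(p_n),\qquad\log\frac{x_n}{y_n}=i\mu\omega_n+O(p_n).\tag{3.7}$$

*The constants depend only on $\nu,a,K$, and we may assume $L\eta_0\le\frac12$.*

**Proof.** We have $x_n/y_n=1+\mu z_n$ and $x_{n+1}/y_n=1+(\mu-1)z_n+(e_n+\alpha_nv_n)/y_n$. Expanding both logarithms and using $\mu^2-(\mu-1)^2=\nu$ gives (3.5). Taking real parts and using (3.4) and $h_n^2\le2\eta_nh_n$ gives (3.6). Finally (3.7) follows because $|z_n|^2\le p_n$. □

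The next lemma shows that only an approximate rotation can carry the orbit outward.

**Lemma 3.3.** *Let $I_j=[s_j,t_j)$ be intervals of regular indices, for fixed $a,K$, with $s_j\to\infty$ and*

$$\liminf_{j\to\infty}\Big(u_{t_j}-u_{s_j}+\frac a2\sum_{I_j}\alpha_n\Big)>0.$$

*Then*

$$\sum_{I_j}|z_n|\to\infty,\qquad\sum_{I_j}p_n=o\Big(\sum_{I_j}|z_n|\Big).\tag{3.8}$$

*Moreover, for large $j$ there are real $\Omega_j\ne0$ and radii $R_j\in\{|x_n|:n\in I_j\}$ such that*

$$\sup\{|\xi-i\Omega_jy|:\ \xi\in My,\ |y|\le R_j/4\}=o(|\Omega_j|R_j).\tag{3.9}$$

**Proof.** Summing (3.6) gives, for some $c>0$ and large $j$,

$$c+\sum_{I_j}\Big(\frac{h_n}2+\frac\nu4\omega_n^2+\frac a2\alpha_n\Big)\le\sum_{I_j}\delta_n|z_n|.$$

Since $\delta_n\to0$, this proves (3.8).

Let $L_j\to\infty$ sufficiently slowly, and cut $I_j$ into intervals on each of which $L_j\le\sum|z_n|\le3L_j$. By (3.8), one of them, $J=J_j$, satisfies

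$$\sigma_j:=\Big(\sum_Jp_n\Big)^{1/2}\to0,\qquad\sum_J|\omega_n|\to\infty.$$

Let $R_j=|x_{\min J}|$. Uniformly on $J$ we have $z_n=o(1)$, and by (3.7) both $u_n$ and $\tilde u_n$ equal $\log R_j+o(1)$. Call $n\in J$ *tangential* if $h_n<\sigma_j|\omega_n|$.

*Step 1. For large $j$, every interval $Q\subset[\min_J\tilde\phi_n,\max_J\tilde\phi_n]$ of length $1/50$ contains $\tilde\phi_n$ for some tangential $n$.*

The segments joining $\phi_n$ to $\phi_{n+1}$, $n\in J$, cover the middle half of $Q$. Those that meet it have $\tilde\phi_n\in Q$. By (3.7), the sum of $|\omega_n|$ over these indices is at least $1/100-o(1)$. The nontangential indices contribute at most $\sum_Jh_n/\sigma_j\le\sigma_j$.

*Step 2. Put $S_\pm=\{n\in J:\pm\omega_n>h_n\}$. For large $j$,*

$$\tilde\phi_m-\tilde\phi_n\le6|\tilde u_m-\tilde u_n|\qquad(n\in S_+,\ m\in S_-).\tag{3.10}$$

Write $\theta=\tilde\phi_m-\tilde\phi_n$ and $s=\tilde u_m-\tilde u_n=o(1)$. Suppose first that $0<\theta\le1$. Since $\kappa_n+\kappa_m<w_n-w_m$, inequality (2.1) gives

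$$\theta/3\le\sin\theta+\cos\theta-1\le e^{|s|}-1\le2|s|.$$

This is (3.10), and it shows that $\theta=o(1)$.

Suppose now that $\theta>1$. By Step 1 there is a chain of indices in $S_+\cup S_-$ from $n$ to $m$ whose angles $\tilde\phi$ increase by amounts in $[1/10,1]$. Some link leads from $S_+$ to $S_-$, which contradicts the first case.

*Step 3. The range of $\tilde\phi_n$ on $J$ has length tending to infinity.*

Use the McShane formula

$$\zeta(t)=\max_{m\in S_-}\big(\tilde\phi_m-6|t-\tilde u_m|\big),$$

or take $\zeta\equiv\min_J\tilde\phi_n$ if $S_-$ is empty. This function is $6$-Lipschitz. By (3.10), $\tau_n=\tilde\phi_n-\zeta(\tilde u_n)$ satisfies $\tau_n\omega_n\ge0$ on $S_+\cup S_-$. For $D_n=|\phi_n-\zeta(u_n)|$, (3.7) gives

$$D_n=|\tau_n+\mu\omega_n|+O(p_n),\qquad D_{n+1}=|\tau_n+(\mu-1)\omega_n|+O(p_n).$$

As $\mu-|\mu-1|=\min(1,\nu)$, it follows that

$$\min(1,\nu)|\omega_n|\le D_n-D_{n+1}+O(p_n)$$

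on $S_+\cup S_-$. The same holds on the rest of $J$, where $|\omega_n|\le p_n$. Summing, we get

$$\min(1,\nu)\sum_J|\omega_n|\le|\phi_{\min J}-\phi_{1+\max J}|+o(1),$$

which proves the claim.

*Step 4. Proof of (3.9).*

By Steps 1 and 3 there are three tangential indices whose angles $\tilde\phi$ lie within $1/100$ of $0$, $2\pi/3$ and $4\pi/3$ modulo $2\pi$. Label them $1,2,3$, and let $\Omega_j$ be the one of $w_1,w_2,w_3$ with largest modulus. By (2.1), each of $w_1-w_2$, $w_2-w_3$, $w_3-w_1$ is at most $o(|\Omega_j|)$. Hence $\xi_l=(\kappa_l+iw_l)y_l$ satisfies $\xi_l-i\Omega_jy_l=o(|\Omega_j|R_j)$.

Let $\xi\in My$ with $|y|\le R_j/4$. The operator $M-i\Omega_jI$ is monotone, so

$$\langle\xi-i\Omega_jy,\ y_l-y\rangle\le o(|\Omega_j|R_j^2)\qquad(l=1,2,3).$$

One of the $y_l$ makes an angle of at most $\pi/3+1/100$ with $\xi-i\Omega_jy$. For that $l$ the left side is at least $|\xi-i\Omega_jy|R_j/5$. □

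**Lemma 3.4.** *Let $d_n\ge0$ satisfy*

$$d_n\exp\Big(\lambda\sum_{m\le n}d_m^3\Big)\to0\qquad\text{for some }\lambda>\frac4{27\nu}.\tag{3.11}$$

*Suppose that one of the following holds for all large $n$:*

(a) $\delta_n\le d_n$;

(b) *$e_n=\beta_nBg_n$, $0\le\Delta\beta_n/(2\pi)\le d_n$, and $d_{n+1}\le d_n$.*

*Then every sequence satisfying (3.2) is bounded.*

**Proof.** Suppose that $\{x_n\}$ is unbounded. By (S2), there are $a,K$ such that (3.4) holds whenever $n$ and $|x_n|$ are large. Let $\rho$ be the reciprocal of a large integer, and put $b=\rho^6$ and $q=\rho^{-5}$. Constants in $O(\cdot)$ will not depend on $\rho$ or $j$. All estimates hold for $j\ge j_0(\rho)$, and $o(1)$ refers to $j\to\infty$ with $\rho$ fixed.

*Step 1. Crossings of thin annuli.*

Let $t_j$ be the first index with $|x_n|\ge e^{(j+1)b}$, and let $s_j-1$ be the last earlier index with $|x_n|<e^{jb}$. Then $s_j\ge t_{j-1}$, so the intervals $I_j=[s_j,t_j)$ are disjoint and ordered. By (3.3),

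$$u_{t_j}-u_{s_j}=b+o(1),\qquad jb\le u_n<(j+1)b\quad(n\in I_j).$$

On $I_j$ we have $|x_{n+1}|\ge e^{-b}|x_n|$, so (3.3) also gives $\nu|g_n|^2/|x_n|^2\le2b+o(1)$. Thus $\eta_n=O(\rho^3)$, the indices in $I_j$ are regular, and Lemma 3.3 applies.

Use (3.9) at the index $j'=j+4/b$. For $n\in I_j\cup\dots\cup I_{j+q+1}$, the ratio $|y_n|/R_{j'}$ lies in $[e^{-6},1/4]$. Therefore

$$\kappa_n+iw_n=i\Omega_{j'}(1+o(1))\quad\text{uniformly on }I_j\cup\dots\cup I_{j+q+1}.\tag{3.12}$$

In particular $\omega_n$ has one sign on all late intervals $I_j$. After a reflection we may assume that it is positive. Then $h_n=o(\omega_n)$, and (3.7) yields

$$\phi_n-\phi_{n+1}=(1+O(\rho^3))\,\omega_n+O(\alpha_n).\tag{3.13}$$

Set

$$\Theta_j=\sum_{I_j}\omega_n,\qquad E_j=\sum_{I_j}\omega_n^2,\qquad P_j=\sum_{I_j}(h_n+a\alpha_n),\qquad\Sigma_j=\sum_{I_j}d_n^3.$$

By (3.8), $\Theta_j\to\infty$ and $P_j=o(\Theta_j)$.

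*Step 2. The cost of one crossing.* We claim that

$$\sum_{I_j}\operatorname{Re}\frac{e_n}{y_n}\le(1+O(\rho^3))\sum_{I_j}d_n\omega_n+o(1)\Big(1+\sum_{I_j}\alpha_n\Big).\tag{3.14}$$

In case (a) this follows from $|z_n|=(1+o(1))\omega_n$.

In case (b), rotate the axes so that $B$ is diagonal with its smaller eigenvalue first. Let $\chi(\phi)=\pi\max(\sin2\phi,0)$, which has mean $1$. Then

$$\operatorname{Re}\frac{e_n}{y_n}=\beta_n\Big(\frac\Delta2\,\omega_n\sin2\tilde\phi_n+O(h_n)\Big)\le d_n\omega_n\big(\chi(\phi_n)+O(\rho^3)\big).\tag{3.15}$$

As in the classical method of averaging, let $X$ be a periodic primitive of $\chi-1$. By (3.13),

$$\omega_n(\chi(\phi_n)-1)=X(\phi_n)-X(\phi_{n+1})+O(\rho^3\omega_n+\alpha_n).$$

Since $d_n$ decreases to $0$, summation by parts gives $\sum_{I_j}d_n(X(\phi_n)-X(\phi_{n+1}))=o(1)$. This proves (3.14).

Combining (3.6) and (3.14), we obtain

$$b+P_j+\frac\nu2E_j\le(1+O(\rho^3))\sum_{I_j}d_n\omega_n.\tag{3.16}$$

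The cube of the left side is at least $\frac{27}2\nu bP_jE_j$. By Hölder's inequality, $(\sum_{I_j}d_n\omega_n)^3\le\Sigma_j\Theta_jE_j$. Hence

$$\frac{2bP_j}{\Theta_j}\le(1+O(\rho^3))\frac4{27\nu}\,\Sigma_j.\tag{3.17}$$

Also by (3.16), each late $I_j$ contains an index with $\nu\omega_n\le4d_n$. Since $\inf c_n>0$, at this index

$$w_n=O(d_n).\tag{3.18}$$

*Step 3. The frequency cannot fall quickly.*

Put $\Phi_n=\log(w_n+\kappa_n)$. Let $n\in I_j$ and $m\in I_{j+q}$ satisfy $\phi_m-\phi_n=\rho+O(\rho^3)$ modulo $2\pi$. Since $qb=\rho$, we have $y_m=e^{s+i\theta}y_n$ with $s,\theta=\rho+O(\rho^3)$. For such $s$ and $\theta$,

$$\frac{e^{\pm s}-\cos\theta}{\sin\theta}=\pm1+\rho+O(\rho^2).$$

So (2.1) gives $(w_n+\kappa_n)-(w_m+\kappa_m)\le(\rho+O(\rho^2))(\kappa_n+\kappa_m)$. By (3.12) and $\log t\le t-1$,

$$\Phi_n-\Phi_m\le(\rho+O(\rho^2))\Big(\frac{h_n}{\omega_n}+\frac{h_m}{\omega_m}\Big).\tag{3.19}$$

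We average this inequality over angles. By (3.13), $[\phi_{t_j},\phi_{s_j}]$ contains an interval $\Lambda_j$ whose length is a multiple of $2\pi$ and equals $(1+O(\rho^3))\Theta_j$. For $\phi\in\Lambda_j$, let $n_j(\phi)$ be the first $n\in I_j$ with $\phi_{n+1}\le\phi\le\phi_n$. Then $\phi_{n_j(\phi)}=\phi+O(\rho^3)$.

Let $\bar\Phi_j$ be the mean of $\Phi_{n_j(\phi)}$ over $\Lambda_j$. Each index $n$ is selected on a set of measure at most $|\phi_n-\phi_{n+1}|$. By (3.13) and $h_n=o(\omega_n)$, the corresponding mean of $h_n/\omega_n$ is at most $(1+O(\rho^3))P_j/\Theta_j$.

The uniform distributions on $\Lambda_j$ and $\Lambda_{j+q}$ both project to the uniform distribution on the circle. They can therefore be coupled so that the second angle exceeds the first by $\rho$ modulo $2\pi$. Integrate (3.19) against this coupling and apply (3.17):

$$\bar\Phi_j-\bar\Phi_{j+q}\le(1+O(\rho))\frac4{27\nu}\cdot\frac q2(\Sigma_j+\Sigma_{j+q})\le\frac{q\lambda}2(\Sigma_j+\Sigma_{j+q}),$$

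where we now fix $\rho$ small enough for the last inequality.

*Step 4. Conclusion.*

Sum over $j_0\le j\le l$, and let $n\in I_{l+q+1}$ be an index satisfying (3.18). The left side telescopes to a constant minus $\sum_{j=l+1}^{l+q}\bar\Phi_j$. By (3.12), this last sum is $q\log w_n+o(1)$. Consequently

$$\log w_n\ge-\lambda\sum_{m\le n}d_m^3-L',$$

with $L'$ independent of $l$. Together with (3.18), this contradicts (3.11) as $l\to\infty$. □

**Lemma 3.5.** *Let $\{x_n\}$ be a bounded sequence satisfying (3.2).*

(i) *If $\sum\alpha_n=\infty$, it converges to the unique $x^*\in Z$ with $\langle Vx^*,p-x^*\rangle\ge0$ for all $p\in Z$.*

(ii) *If $\alpha_n\equiv0$, it converges to a point of $Z$.*

**Proof.** By (3.3),

$$\operatorname{dist}(x_{n+1},Z)^2\le\operatorname{dist}(x_n,Z)^2-\nu|g_n|^2+o(1).$$

With $c=\inf c_n$ we have $\mu|g_n|\ge|x_n-(I+cM)^{-1}x_n|$. By compactness, for each $\varepsilon>0$ the numbers $|g_n|$ are bounded away from zero at the indices where $\operatorname{dist}(x_n,Z)\ge\varepsilon$. So the squared distance eventually falls by a fixed amount at these indices, and it rises by at most $o(1)$ at the others. Hence $\operatorname{dist}(x_n,Z)\to0$. It follows that $g_n\to0$ and $x_{n+1}-x_n\to0$. We are done if $Z$ is a singleton, so assume that it is not.

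Place the origin at $x^*$ in case (i), and at a cluster point of $\{x_n\}$ in case (ii). Suppose that $\limsup|x_n|=3R>0$. In case (i),

$$\langle V0,x_n\rangle\ge-|V0|\operatorname{dist}(x_n,Z)=o(1).$$

Thus in both cases (S2) provides $a,K$ for which every large $n$ with $|x_n|\ge R$ is regular.

If $|x_n|<R$ infinitely often, there are arbitrarily late intervals $[s_j,t_j)$ on which $|x_n|\ge R$, with $|x_{s_j}|\to R$ and $|x_{t_j}|\ge2R$. Otherwise we are in case (i), $u_n$ is eventually bounded, and we take arbitrarily late intervals with $\sum\alpha_n\to\infty$.

Either way Lemma 3.3 applies, with $R\le R_j\le\sup|x_n|$. The convex set $Z$ contains a point $y$ with $0<|y|\le R/4$. Taking $\xi=0$ in (3.9) gives $|\Omega_j||y|=o(|\Omega_j|)$, a contradiction. □

## 4. Main results

**Theorem 4.1.** *Let $H=\mathbb R^2$, and let $\{x_n\}$ be generated by Algorithm 3.1 under the assumptions of Section 3. Suppose that*

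$$\sum_n\beta_n^3<\infty\qquad\text{or}\qquad\limsup_{n\to\infty}n\beta_n^3<\frac{18\pi^3\nu}{\Delta^3}.$$

*Then $\{x_n\}$ converges to the unique $x^*\in\Gamma$ such that*

$$\langle(\gamma f-A)x^*,y-x^*\rangle\le0\qquad\forall y\in\Gamma.$$

**Proof.** Under the first condition, Lemma 3.4(a) applies with $d_n=\|B\|\beta_n$.

Under the second, there is $0<\sigma<9\nu/4$ such that $\Delta\beta_n/(2\pi)\le d_n:=(\sigma/n)^{1/3}$ for large $n$. Choose $\lambda$ with $4/(27\nu)<\lambda<1/(3\sigma)$. The expression in (3.11) is then $O(n^{\lambda\sigma-1/3})$, so Lemma 3.4(b) applies.

In both cases $\{x_n\}$ is bounded, and Lemma 3.5(i) completes the proof. □

**Theorem 4.2.** *Let $M$ be a maximal monotone operator on $\mathbb R^2$ with a zero, let $\inf c_n>0$, and let $\{x_n\}$ satisfy (1.2) or (1.3). If*

$$\sum_n\delta_n^3<\infty\qquad\text{or}\qquad\limsup_{n\to\infty}n\delta_n^3<\frac94,$$

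*then $\{x_n\}$ converges to a zero of $M$.*

**Proof.** For large $n$, (1.2) gives (3.2) with $\mu=\nu=1$, $\alpha_n=0$ and tolerance $\delta_n/(1-\delta_n)$. Apply Lemma 3.4(a), taking $d_n=2\delta_n$ in the first case and $d_n=(\sigma/n)^{1/3}$, with a suitable $\sigma<9/4$, in the second. Then apply Lemma 3.5(ii). □

**Theorem 4.3.**

(i) *Fix $\nu>0$, a nonscalar symmetric positive definite $B$ on $\mathbb R^2$, a sequence $\alpha_n\in(0,1)$ satisfying* (C1) *and $\alpha_n=o(n^{-2/3})$, and a number $c>18\pi^3\nu/\Delta^3$. There is an instance of Algorithm 3.1 with $W$ $\nu$-firm, $\Gamma=\{0\}$ and $\limsup n\beta_n^3\le c$ for which $|x_n|\to\infty$.*

(ii) *For every $c>9/4$ there are a maximal monotone $M$ on $\mathbb R^2$ with $M^{-1}0=\{0\}$ and a sequence satisfying (1.3), with $c_n=1$ and $\limsup n\delta_n^3\le c$, such that $|x_n|\to\infty$.*

(iii) *For every $\theta\in(0,1/2)$ there is an instance of (3.1) in $\mathbb R^3$, with $W$ $1$-firm, $\alpha_n=1/(n+1)$, $\epsilon_n=0$ and $\beta_n\le n^{-\theta}$, that does not converge to $x^*$.*

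The proof is given by the examples of Section 5.

**Remark 4.4.** Theorem 4.2 allows $\delta_n=n^{-\theta}$ for every $\theta\ge1/3$, whereas [6] needs $\theta>1/2$ and [9] needs $\theta>1$. Taking $\theta\in(1/3,1/2)$ in (iii) shows that neither criterion of Theorem 4.1 extends to $\mathbb R^3$. The weights in the examples switch on and off, so optimality refers to conditions on their size alone. We do not decide the case of equality in the constants, and Theorem 4.1 does not cover (1.1) with varying steps or a nontrivial semigroup.

## 5. Examples

We take $A=I$, $f=0$ and $\epsilon_n=0$, so that $v_n=-x_n+g_n$ and (3.4) holds. Every $\nu$-firm $W$ with a fixed point arises in Lemma 2.3: take $k=1$, $C=H$, $F_1=0$, $r_1=1$ and $\psi_1=I-W$. It therefore suffices to construct $W$.

**Example 5.1.** *Assertions* (i) *and* (ii) *of Theorem 4.3 hold.*

**Proof.** Fix $Q\in(1,2)$ and a large $u_*$ with $Q^2(1-2/u_*)\ge1$. Define

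$$My=\frac\mu\nu\Big(\frac Q{2u^2}+\frac iu\Big)y,\qquad u=\max(\log|y|,u_*).$$

By Lemma 2.5, $M$ is maximal monotone, and its only zero is $0$. So $W=I-\mu^{-1}(I-(I+M)^{-1})$ is $\nu$-firm with $\mathrm{Fix}(W)=\{0\}$. For large $u_*$ we also have $|Wx|\ge|x|/2$.

Use the axes and the functions $\chi,X$ of Lemma 3.4. Put $S=3(2-Q)/(2\nu)$, and let $N$ be large. Set $\beta_n=0$ for $n<N$. The function $x_1\mapsto|x_N|$ is continuous, unbounded and zero at $0$, so we can choose $x_1$ with $u_N=(SN)^{1/3}$. For $n\ge N$ put

$$\beta_n=\frac{3\pi}{\Delta u_n}\ \text{ if }\sin2\phi_n>0,\qquad\beta_n=0\ \text{ otherwise}.$$

As long as $u_n$ is large, (3.5) and the equality in (3.15) give

$$u_{n+1}-u_n=\frac{3\chi(\phi_n)-Q-1}{2\nu u_n^2}+O(u_n^{-3}+\alpha_n),$$

$$\phi_{n+1}-\phi_n=-\frac1{\nu u_n}+O(u_n^{-2}+\alpha_n).$$

Hence $\Psi_n=u_n^3+\frac92u_nX(\phi_n)$ satisfies

$$\Psi_{n+1}-\Psi_n=S+O(u_n^{-1}+\alpha_nu_n^2).\tag{5.1}$$

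If $|\Psi_n-Sn|\le Sn/2$, then $u_n\asymp n^{1/3}$, and the error in (5.1) is $o(1)$ because $\alpha_n=o(n^{-2/3})$. For large $N$, induction gives this bound for all $n\ge N$, and then (5.1) gives $u_n^3\sim Sn$. Thus $|x_n|\to\infty$ and

$$\limsup_{n\to\infty}n\beta_n^3\le\frac{27\pi^3}{\Delta^3S}=\frac{18\pi^3\nu}{(2-Q)\Delta^3}.$$

Taking $Q$ close to $1$ proves (i).

For (ii), take $\nu=1$ and $\alpha_n=0$. Let $e_n=0$ for $n<N$ and $e_n=\frac3{2u_n}|g_n|\,y_n/|y_n|$ for $n\ge N$. The same calculation, with $\chi=1$ and $X=0$, gives $u_n^3\sim Sn$. The error in (1.3) is $\hat e_n=(I+M)(y_n+e_n)-(I+M)y_n$. The derivative of $M$ tends to zero at infinity, so $|\hat e_n|\sim|e_n|$. Thus $\delta_n=|\hat e_n|/|x_{n+1}-x_n|\sim3/(2u_n)$, and $n\delta_n^3\to9/(4(2-Q))$. □

**Example 5.2.** *Assertion* (iii) *of Theorem 4.3 holds.*

**Proof.** Write points of $\mathbb R^3$ as $(x,\ell)\in\mathbb C\times\mathbb R$. For a continuous monotone $M$ on $\mathbb C$ with $M0=0$, take

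$$W(x,\ell)=((I+M)^{-1}x,\ell),\qquad B=\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix}.$$

The selected solution is $0$. The component $x_n$ follows the planar algorithm with weight $\mathrm{diag}(1,2)$, while

$$(n+1)\ell_{n+1}=n\ell_n+(n+1)\beta_n\operatorname{Im}g_n.\tag{5.2}$$

We shall arrange that $\ell_n\ge1$ infinitely often.

*One excursion.* Fix $\theta'\in(\theta,1/2)$, $R>0$ and an index $N$. For a large even $T$ put $\omega=T^{-\theta'}$ and $\beta=(2T)^{-\theta}$. Suppose that $My=i\omega y$ for $|y|\le R$, and that $(x_N,\ell_N)$ lies in a fixed compact subset of $\{0<|x|<R/2\}\times\mathbb R$. Let $\eta(\phi)=\max(\cos\phi,0)\max(\sin\phi,0)$. For $N\le n<2T$ put

$$\beta_n=\beta\eta(\tilde\phi_n)\ \text{ if }n\ge T\text{ and }|x_n|<R/2,\qquad\beta_n=0\ \text{ otherwise}.$$

Then $\beta_n\le n^{-\theta}$. We claim that $\ell_{2T}\to\infty$ as $T\to\infty$.

First, $u_T\ge u_N-\log T-\omega^2T=-o(\beta\omega T)$. Put $G_n=\beta_n\omega\sin\tilde\phi_n\cos\tilde\phi_n\ge0$. On $[T,2T)$, as long as $|x_n|<R$, (3.5) gives

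$$u_{n+1}-u_n=G_n-(\tfrac12+o(1))\omega^2,\qquad\phi_{n+1}-\phi_n=-(1+o(1))\omega.\tag{5.3}$$

The steps are $o(1)$, and $|x_n|$ decreases when it is at least $R/2$. So $|x_n|<R$ throughout.

Let $Y$ be a periodic primitive of $\eta^2-1/32$, which has mean zero. Whenever $|x_n|<R/2$, the quantity $u_n+\beta Y(\phi_n)$ increases by $(1/32+o(1))\beta\omega$. Hence $|x_n|$ reaches $R/2$ by time $T+o(T)$ and afterwards stays above $R/3$.

Summing (5.3) over $[3T/2,2T)$ now gives $\sum G_n\ge\omega^2T/5\to\infty$. Since $\beta_n\operatorname{Im}g_n=\beta_n\omega|y_n|\cos\tilde\phi_n\ge|y_n|G_n$, the claim follows from (5.2).

*Infinitely many excursions.* With $s=\min(1,\max(|y|-1,0))$, define

$$U(y)=3s\,\frac y{|y|}+is^2y,\qquad U(0)=0,\qquad U_R(y)=RU(y/R).$$

Lemma 2.5 shows that $U$ is monotone: for $1<r=|y|<2$ its last condition reads $r^3(r-1)\le9$, and elsewhere it is trivial. The mapping $U_R$ vanishes for $|y|\le R$, and it satisfies $|U_Ry-iy|\le5R$ and $|U_Ry|\le4|y|$.

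Start with $M_0=0$, $R_0=3$, $N_0=1$ and $(x_1,\ell_1)=(1,0)$. Suppose that we have a continuous monotone $M_j$ vanishing for $|y|\le R_j$, and weights for $n<N_j$, such that $0<|x_{N_j}|<R_j/2$ and $\ell_n>1$ at $j$ specified times up to $N_j$. These finitely many strict inequalities persist under locally uniformly small monotone perturbations of $M_j$, because

$$|y-(I+M')^{-1}x|\le|My-M'y|\qquad\text{for }y=(I+M)^{-1}x.$$

Add $i\omega I$ to $M_j$, with $T$ so large that these inequalities persist and the excursion gives $\ell_{2T}>1$. Fix the resulting weights. Next put $M_{j+1}=M_j+\omega U_{R_{j+1}}$, with $R_{j+1}<R_j$ so small that all the inequalities, and $x_{2T}\ne0$, still hold. Continue with $\beta_n=0$. Then $0<|x_{n+1}|\le\frac n{n+1}|x_n|$, so $0<|x_{N_{j+1}}|<R_{j+1}/2$ for some $N_{j+1}>2T$.

The successive values of $\omega$ can be made to decrease as fast as we wish. We may therefore assume that $M_j$ converges locally uniformly to a continuous monotone $M$ whose orbit has $\ell_n\ge1$ at all the specified times. This orbit does not converge to $0$. □
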